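# SHARP ASYMPTOTICS OF OPTIMAL PASSIVE AND SEQUENTIAL ALGORITHMS FOR THE INTEGRATION OF CONVEX FUNCTIONS OF SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

***Summary.*** For convex functions of one variable with given boundary values and slopes, Sonnevend computed the optimal error of integration and showed that a sequential choice of nodes does not reduce it. We extend this theorem, in asymptotic form, to convex bodies in $\mathbb R^d$. We consider uniformly bounded convex classes of convex functions which are nondegenerate and closed under modifications in the interior. For each such class the optimal passive and sequential $N$-step errors, multiplied by $N^{2/d}$, converge to $\gamma_p\Omega^{1+2/d}$ and $\gamma_s\Omega^{1+2/d}$. Here $\Omega$ is the supremum of the affine surface area over the class, and $\gamma_p,\gamma_s$ depend only on $d$. In the plane $\gamma_p=\gamma_s=7/(18\sqrt3)$, and measuring derivatives does not lower this constant. For $d\ge3$ we prove $1\le\gamma_p/\gamma_s\le1+O(d^{-1}\log d)$; whether the two constants are equal is left open.

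## 1. Definitions. Preliminaries

Let $T\subset\mathbb R^d$ be a convex body and $K$ a class of convex functions on $T$. A *sequential* $N$-step algorithm chooses each node $t_{k+1}\in T$ with knowledge of $x(t_1),\dots,x(t_k)$. A *passive* one fixes its nodes beforehand. The *global error* is the supremum of $\int_T(x-y)$ over all $x,y\in K$ which agree at the nodes generated for $x$. It is twice the worst-case error of the best, possibly nonlinear, cubature formula using these data. Its infima over the two kinds of algorithms are denoted by $e_s(N,K)\le e_p(N,K)$. The index $*$ stands for either $p$ or $s$.

Throughout,
$$U=[-\tfrac12,\tfrac12]^d,\qquad q(t)=\tfrac12|t|^2,\qquad \alpha=\frac d{d+2},$$
and constants $C$ depend only on $d$. For convex $x$, the Hessian $D^2x$ is a positive semidefinite matrix measure, with trace $\Delta x$. The density of its absolutely continuous part is $\nabla^2x$. By Alexandrov's theorem, $x$ has at almost every point a second order Taylor expansion with Hessian $\nabla^2x$. Testing against a cutoff function shows that $\Delta x(F)\le c(F,T)\sup|x|$ for compact $F\subset\operatorname{int}T$. The *affine surface area* and its supremum are
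$$\Omega(x)=\int_T(\det\nabla^2x)^{1/(d+2)},\qquad \Omega(K)=\sup_{x\in K}\Omega(x).$$

**Definition.** Let $K$ be a nonempty, convex, uniformly bounded set of convex functions on $T$, with pointwise infimum $\underline x$ and supremum $\overline x$. We call $K$ *standard* if

- (S1) $\underline x<\overline x$ almost everywhere;
- (S2) $K$ contains every convex $y$ with $\underline x\le y\le\overline x$ which coincides with a member of $K$ outside a compact subset of $\operatorname{int}T$.

Condition (S2) is automatic if $K$ is specified by pointwise bounds, prescribed values and boundary conditions. So the classes $W_1$ (given boundary values and slopes) and $W_2$ (given values at the centres of all faces of a box) of [1] are standard whenever they are bounded and satisfy (S1). The class of all convex $x$ with $|x|\le1$ is standard too.

A standard class is equi-Lipschitz on compact subsets of $\operatorname{int}T$. Hence $\underline x,\overline x$ are continuous there, and the closure $\overline K$ under locally uniform convergence in $\operatorname{int}T$ is compact.

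Theorem 1 of [1] states that for the one-dimensional class $W_1$
$$e_s(N,K)=e_p(N,K)=a\,(N+1)^{-2},\tag{1}$$
where $a$ is the area of the triangle enclosing the graphs. The proof exhibits a saddle point, whose function component is a parabola. For several variables, [1] gives an upper bound of order $N^{-2/d}$. Katscher, Novak and Petras [2] showed that this order is exact for bounded convex functions on a cube, for both kinds of algorithms. Bonito et al. [3] recently found the orders of passive recovery on a cube in all Lebesgue norms, in some cases up to logarithms.

We know of no earlier result on the leading constant for such classes when $d\ge2$. The general theorem that sequential choice does not help needs a symmetric class; see [4], which also surveys the known asymptotic constants for other classes. Affine surface area governs the best approximation of a *single* smooth convex body (Gruber [5]), and maximizing it under boundary conditions is the affine Plateau problem (Trudinger and Wang [6]). Our difficulty is that one set of nodes must serve all members of $K$, including those whose Hessian concentrates at the scale of the nodes.

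We first need a substitute for the saddle point. An *$s$-plan* is a finitely supported probability $\mu$ on finite sequences $\tau=(t_1,\dots,t_{|\tau|})$ of nodes. A *$p$-plan* is one concentrated on a single sequence. An *adversary* on a set of sequences assigns to each $\tau$ functions $x_\tau,y_\tau$ which agree at the nodes of $\tau$, in such a way that $x_\tau(t_k)$ depends only on $t_1,\dots,t_k$. Its *gain* is $\Pi_\tau=\int_T(x_\tau-y_\tau)$.

Let $\Phi(\mu,K)$ be the supremum of $\mathbb E\Pi_\tau$ over adversaries on the support of $\mu$ with values in $K$. For real $n\ge0$ put
$$f_*(n,K)=\inf\{\Phi(\mu,K):\ \mu\text{ is a $*$-plan},\ \mathbb E|\tau|\le n\}.$$

**Proposition 1.** *Let $K$ be convex and uniformly bounded.*

*(a) Every $*$-plan satisfies $\mathbb P(|\tau|\le N)\,e_*(N,K)\le\Phi(\mu,K)$.*

*(b) If $K$ is compact in the uniform norm, then $e_*(N,K)\ge f_*(N,K)$.*

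**Proof.** For $*=p$ both claims follow from the definitions. Let $*=s$.

(a) We use a game argument familiar from on-line algorithms [7]. Let $0\le a<e_s(N,K)$. Call a list of $k\le N$ nodes and values, consistent with $K$, *bad* if no sequential choice of the remaining $N-k$ nodes guarantees an error at most $a$. The empty list is bad. After a bad list with $k<N$, every node admits a value which keeps the list bad, since otherwise the successful continuations could be combined.

Fix such values. For $|\tau|\le N$ we can then choose $x_\tau,y_\tau\in K$ taking these values, with $\Pi_\tau>a$. For longer $\tau$ put $x_\tau=y_\tau=x_{(t_1,\dots,t_N)}$. This adversary has $\mathbb E\Pi_\tau\ge a\,\mathbb P(|\tau|\le N)$.

(b) Let $a<f_s(N,K)$, and let $F$ be a finite set of sequences of length at most $N$. The gain vectors of adversaries on $F$ form a bounded convex subset of $\mathbb R^F$. If it missed $[a,\infty)^F$, separation would give a probability on $F$ with $\mathbb E\Pi_\tau\le a$ for all these adversaries. A small perturbation with full support in $F$ would contradict $a<f_s(N,K)$.

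So some adversary on $F$ always gains at least $a$. These conditions are closed, and Tychonoff's theorem gives one such adversary on all sequences of length at most $N$. Answering an algorithm with its values forces an error at least $a$. ∎

Two rough estimates will handle the negligible parts of $T$. For a parallelepiped $Q$, let $cQ$ be its concentric dilate, and put $Q^*=\operatorname{int}(7dQ)$. Let $S_h$ be the open $8d^2h$-neighbourhood of a set $S$.

**Lemma 1.** *If $Q$ is a cube of side $h$ and $x$ is convex on $Q^*$, then for some affine $\ell$*
$$\sup_{3Q}|x-\ell|\le Ch^{2-d}\Delta x(Q^*).\tag{2}$$
*If $S$ is bounded and Jordan measurable, and $x,y$ are convex on a convex set containing $S_h$ and agree on $h\mathbb Z^d\cap S_h$, then*
$$\int_S|x-y|\le Ch^2\Delta x(S_h).\tag{3}$$
*The number of these nodes is $(|S|+o(1))h^{-d}$ as $h\to0$.*

**Proof.** Let $\ell$ support $x$ at the centre of $Q$. Let $M(r)$ be the mean of $x-\ell\ge0$ over the boundary of the concentric open ball $B_r$. Since $M$ is convex and $M(0)=0$,
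$$M(r)\le rM'(r-)=r\,\Delta x(B_r)/|\partial B_r|.$$
The mean value inequality gives $x-\ell\le2^dM(r)$ on $B_{r/2}$. Taking $r=3\sqrt d\,h$ proves (2).

Now let $Q$ be a grid cube meeting $S$, and let $b$ be the right side of (2). Then $y-\ell\le b$ at the vertices of $3Q$, hence on $3Q$. Reflecting a point of $Q$ in a vertex of $Q$ and using convexity gives $y-\ell\ge-3b$ on $Q$. So $|x-y|\le4b$ on $Q$, and summation gives (3). The count follows from Jordan measurability. ∎

**Lemma 2.** *Let $K$ be uniformly bounded. Then $\Omega(K)<\infty$. For every $\varepsilon>0$ there is a convex body $T_0\subset\operatorname{int}T$ with the following property. For each $N$ there are at most $\varepsilon N$ nodes such that any $x,y\in K$ agreeing at them satisfy $\int_{T\setminus T_0}|x-y|\le\varepsilon N^{-2/d}$.*

**Proof.** We first cover almost all of $T$ by parallelepipeds $P_i$ with
$$2P_i\subset\operatorname{int}T,\qquad \sum|P_i|^\alpha<\infty.\tag{4}$$
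(Gao and Wellner [8] use related decompositions for entropy estimates.) By John's theorem we may assume $B\subset T\subset dB$, where $B$ is the closed unit ball. By Dudley's theorem [9], a convex body in $dB$ is contained in a polytope with $m\le C\delta^{-(d-1)/2}$ facets within Hausdorff distance $\delta$. So there is such a polytope $P$ with $(1-2\delta)T\subset P\subset(1-\delta)T$.

Cutting successively along its facets divides $T\setminus P$, up to a null set, into at most $m$ convex bodies $T_j$ of total volume at most $2d\delta|T|$. By Hölder's inequality,
$$\sum|T_j|^\alpha\le m^{1-\alpha}(2d\delta|T|)^\alpha\le C\delta^{1/(d+2)}|T|^\alpha\le\tfrac12|T|^\alpha$$
for a suitable $\delta=\delta(d)\le1/(4d)$. Cover $P$ by at most $C$ small cubes whose doubles lie in $\operatorname{int}T$. They contribute at most $C|T|^\alpha$ to the sum in (4). These estimates are affinely invariant, so we may repeat the construction in every $T_j$, and so on. The contributions and the uncovered volume decrease geometrically, which proves (4).

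We may assume $|x|\le1$ on $K$. A convex function bounded by $1$ on $2U$ satisfies $\int_U(\det\nabla^2x)^{1/(d+2)}\le\Delta x(U)^\alpha\le C$. After an affine change, the integral over $P_i$ is at most $C|P_i|^\alpha$. Hence $\Omega(K)<\infty$.

Likewise, by (3), for every real $n>0$ some set of at most $n$ nodes (empty for small $n$) guarantees $\int_{P_i}|x-y|\le C|P_i|n^{-2/d}$. Let $T_0$ be the convex hull of $P_1,\dots,P_k$, and let $\beta=\sum_{i>k}|P_i|^\alpha$. Use $n=\varepsilon N|P_i|^\alpha/\beta$ for each $i>k$. The total error is at most $C(\varepsilon N)^{-2/d}\beta^{1+2/d}$, and $\beta\to0$ as $k\to\infty$. ∎

## 2. The Errors of Optimal $N$-step Algorithms of Integration

**Theorem 1.** *For every $d\ge1$ there are constants $0<\gamma_s\le\gamma_p<\infty$ such that every standard class $K$ on every convex body in $\mathbb R^d$ satisfies*
$$\lim_{N\to\infty}N^{2/d}e_*(N,K)=\gamma_*\,\Omega(K)^{1+2/d},\qquad *=p,s.\tag{5}$$

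**Proof.** Let $z$ be smooth with positive definite Hessian on $2U$. Denote by $K[z]$ the set of convex functions on $2U$ which equal $z$ outside $\operatorname{int}U$. Regarded as a class on $U$, it is standard and compact in the uniform norm. Put $K_0=K[q]$ and define
$$\gamma_*=\liminf_{n\to\infty}n^{2/d}f_*(n,K_0).\tag{6}$$
Since $f_*$ is nonincreasing, $n$ may run through the reals or the integers. Clearly $\gamma_s\le\gamma_p$, and $\gamma_p<\infty$ by (3). Positivity is not used in this proof; it will follow from Theorem 2.

As in [5] and in Zador's work on quantization [10], the lower estimate comes from placing small copies of the model problem inside the given one. Below, $x_i-q$ is extended by zero for $x_i\in K_0$.

**Lemma 3.** *Let $K$ be standard, $x\in\overline K$ and $0\le a<\Omega(x)$. There are $z\in K$, affine bijections $L_1,\dots,L_m$ and numbers $b_i>0$ with the following properties. The sets $P_i=L_iU$ are disjoint and lie in $\operatorname{int}T$, the function $z-b_i\,q\circ L_i^{-1}$ is affine near $P_i$, and*
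$$\sum(b_i|P_i|)^\alpha>a,\qquad K':=\Big\{z+\sum b_i(x_i-q)\circ L_i^{-1}:\ x_i\in K_0\Big\}\subset K.$$

**Proof.** Write $g=(\det\nabla^2x)^{1/(d+2)}$. By (S1) there is a compact $F\subset\operatorname{int}T$ on which $\underline x<\overline x$, with $\int_Fg>a$. The mean of two members of $K$ which differ at a point lies strictly between $\underline x$ and $\overline x$ near that point. Averaging finitely many such means gives $w\in K$ with $\underline x<w<\overline x$ on $F$.

Replacing $x$ by a convex combination with $w$, with a small weight on $w$, preserves $\int_Fg>a$. So we may assume that $\underline x+2\eta<x<\overline x-2\eta$ near $F$, for some $\eta>0$. After shrinking $F$, we may also assume that its points are Lebesgue points of $g$ at which $x$ has a second order expansion, and that the eigenvalues of $\nabla^2x$ on $F$ lie between two positive constants. Fix $\theta\in(0,1)$ with $(1-\theta)^{d+1}\int_Fg>a$.

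For $t_0\in F$, let $\ell$ be the tangent function and $\|t\|^2=\langle\nabla^2x(t_0)t,t\rangle$. Put
$$E=\{\|t-t_0\|\le r\},\qquad E'=\{\|t-t_0\|\le(1-\theta)r\},$$
$$\pi(t)=\ell(t)+\tfrac{1-\theta}2\big(\|t-t_0\|^2+\theta r^2\big).$$
On $E$ we have $\pi-x=\frac\theta2\big((1-\theta)r^2-\|t-t_0\|^2\big)+o(r^2)$. Hence, for small $r$,
$$\pi<x\text{ on }\partial E,\qquad \pi>x\text{ on }E',\qquad |\pi-x|<\eta\text{ on }E.\tag{7}$$
Also, since $\alpha<1$,
$$\int_{E'}(\det\nabla^2\pi)^{1/(d+2)}=(1-\theta)^{d+\alpha}|E|\,g(t_0)\ge(1-\theta)^{d+1}\int_Eg .$$
The ellipsoids have bounded eccentricity. Vitali's theorem therefore gives finitely many disjoint ones, $E_j$, for which the left sides add up to more than $a$.

Choose $x'\in K$ so close to $x$ on $\bigcup E_j$ that $|x'-x|<\eta$ there and (7) holds for $x'$ as well. Let $z=\max(x',\pi_j)$ on $E_j$ and $z=x'$ elsewhere. This function is locally convex, hence convex, and $z\in K$ by (S2).

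Fill the interior of each $E_j'$, up to a sufficiently small measure, by finitely many small disjoint sets $P_i$ which are cubes for the corresponding norm. As $z=\pi_j$ there, we obtain $L_i$ and $b_i$, and $(b_i|P_i|)^\alpha$ is the affine surface area of $z$ over $P_i$. The members of $K'$ are locally convex. They differ from $z$ by less than $\eta$ if the cubes are small, so they belong to $K$ by (S2). ∎

Since $\Omega(z)>a$, the lemma shows in particular that
$$\Omega(x)\le\Omega(K)\quad\text{for all }x\in\overline K.\tag{8}$$

Take a $*$-plan $\mu$ with $\mathbb E|\tau|\le N$. The subsequence of nodes lying in $P_i$, mapped by $L_i^{-1}$, defines a $*$-plan in $U$ of mean length $N_i$, and $\sum N_i\le N$. Adversaries for these plans, with values in $K_0$, combine into an adversary for $\mu$ with values in $K'$. Suppose $0<\varepsilon<\gamma_*$. For large $N$, (6) and Hölder's inequality give
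$$\begin{aligned}\Phi(\mu,K')&\ge\sum b_i|P_i|\,f_*(N_i+\varepsilon N,K_0)\\&\ge(\gamma_*-\varepsilon)\sum b_i|P_i|(N_i+\varepsilon N)^{-2/d}\ \ge\ (\gamma_*-\varepsilon)\,a^{1+2/d}\big((1+m\varepsilon)N\big)^{-2/d}.\end{aligned}\tag{9}$$
The class $K'\subset K$ is convex and compact, so Proposition 1(b) applies to it. We obtain, for every standard $K$,
$$\liminf_{N\to\infty}N^{2/d}\min\{e_*(N,K),f_*(N,K)\}\ge\gamma_*\Omega(K)^{1+2/d}.\tag{10}$$
(If the right side is zero there is nothing to prove.)

The next lemma is the main step of the upper estimate. A nearly optimal plan for $K_0$ is designed for only one set of boundary data. By perturbing these data and using (10), we show that after a few nodes are added it is good for all convex functions.

**Lemma 4.** *For every $\varepsilon>0$ there are $n\ge1$ and a $*$-plan in $U^*$, with $\mathbb E|\tau|\le(1+\varepsilon)n$, such that every adversary whose values are convex functions on $U^*$ satisfies*
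$$\mathbb E\int_U(x_\tau-y_\tau)\le n^{-2/d}\,\mathbb E\Big[\frac{\gamma_*}d\,\Delta x_\tau(\operatorname{int}U)+\varepsilon\,\Delta x_\tau(U^*)\Big].\tag{11}$$

**Proof.** Fix a small $\eta\in(0,1)$. Choose $\rho\in(0,\frac12)$ so that $Q=(1+\rho)U$ and $S=Q\setminus(1-\rho)U$ satisfy $|S|<\eta^{d+1}$. It suffices to prove (11) with $Q$ in place of $U$, since rescaling to $U$ multiplies the right side by $(1+\rho)^{-2}$.

*Auxiliary functions.* Take $\chi\in C_c^\infty(\operatorname{int}Q)$ with $0\le\chi\le1$ and $\chi=1$ on $U$. Take a smooth convex $\psi$ with $\psi\le-1$ on $(1-\rho)U$ and $\psi\ge1$ outside $\operatorname{int}U$, for example $3\|2t\|_{2k}^{2k}-2$ with large $k$. Choose $\lambda>0$ with
$$\lambda\big(1+\max_{2U}|\psi|\big)\int|\Delta\chi|\le\eta.$$

The convex functions bounded by $3$ on $3Q$ are equi-Lipschitz on $2Q$. By compactness and mollification, there is a finite family of smooth convex functions $g$ which approximates each of them within $\lambda/2$ on $2U$. There is also a finite set $Z\subset3Q$, containing the centre and the vertices of $3Q$, such that any two of them agreeing on $Z$ differ by less than $\lambda/2$ on $2U$. Let $\mathcal S$ be the finite family of the functions $\sigma=g+\lambda\psi$.

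*The plan.* For $\sigma\in\mathcal S$ and small $\theta>0$, the Hessian of $q-\theta\sigma$ is positive definite on $2U$. The affine surface area over $U$ satisfies
$$\Omega(q-\theta\sigma)^{1+2/d}=1-\frac\theta d\int_U\Delta\sigma+O(\theta^2).$$
Fix $\theta$ so small that $\gamma_*$ times the remainder is less than $\theta\eta/2$ in absolute value, for all $\sigma\in\mathcal S$. Apply (6), and apply (10) to the finitely many classes $K[q-\theta\sigma]$. This gives arbitrarily large $n$ and $*$-plans $\nu$ in $U$, of mean length at most $n$, such that
$$\Phi(\nu,K_0)\le(\gamma_*+\theta\eta)\,n^{-2/d},\tag{12}$$
$$\Phi(\nu,K[q-\theta\sigma])>\Big(\gamma_*-\frac{\theta\gamma_*}d\int_U\Delta\sigma-\theta\eta\Big)n^{-2/d}\qquad(\sigma\in\mathcal S).\tag{13}$$
Our plan lists first $Z$, then $h\mathbb Z^d\cap S_h$ with $h=\eta n^{-1/d}$, and then a sequence drawn from $\nu$. For large $n$ its nodes lie in $Q^*$ and its mean length is at most $(1+\eta)n$.

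*The estimate.* Consider an adversary for this plan. As $Z$ comes first, all $x_\tau,y_\tau$ have the same values on $Z$. Let $b$ be the distance of these values from the affine functions, in the maximum norm on $Z$, and subtract a nearest affine function. The values at the vertices and the centre give $-3b\le x_\tau,y_\tau\le b$ on $3Q$. If $b=0$ there is nothing to prove. Otherwise we may assume $b=1$ by homogeneity, and (2) gives
$$1\le C\Delta x_\tau(Q^*)\quad\text{for every }\tau.\tag{14}$$

A single $g$ from our family is within $\lambda$ of all $x_\tau,y_\tau$ on $2U$. With $\sigma=g+\lambda\psi$, put $\tilde x_\tau=\max(x_\tau,\sigma)$ and $\tilde y_\tau=\max(y_\tau,\sigma)$. These functions equal $x_\tau,y_\tau$ on $(1-\rho)U$, and both equal $\sigma$ on $2U\setminus\operatorname{int}U$.

Let $(u_\tau,v_\tau)$ be an adversary for $\nu$, with values in $K[q-\theta\sigma]$, whose mean gain exceeds the right side of (13). Then
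$$(u_\tau+\theta\tilde x_\tau,\ v_\tau+\theta\tilde y_\tau)$$
is an adversary for $\nu$ with values in $K_0$. Its mean gain is bounded by (12). Subtracting (13) and dividing by $\theta$, we find
$$\mathbb E\int_U(\tilde x_\tau-\tilde y_\tau)\le\Big(\frac{\gamma_*}d\int_U\Delta\sigma+2\eta\Big)n^{-2/d}.$$
For every $\tau$, the choice of $\lambda$ gives
$$\int_U\Delta\sigma\le\int\sigma\,\Delta\chi\le\int x_\tau\,\Delta\chi+\eta\le\Delta x_\tau(\operatorname{int}Q)+\eta.$$
Finally $|\tilde x_\tau-\tilde y_\tau|\le|x_\tau-y_\tau|$, so (3) gives
$$\int_Q(x_\tau-y_\tau)-\int_U(\tilde x_\tau-\tilde y_\tau)\le2\int_S|x_\tau-y_\tau|\le C\eta^2n^{-2/d}\Delta x_\tau(Q^*).$$
The last three estimates and (14) prove (11) with $C\eta$ in place of $\varepsilon$. ∎

Since (11) is linear in the Hessian, the density and the shape of the cells can be chosen by a minimax argument. The underlying representation of affine surface area as an infimum is in the spirit of Lutwak [11].

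**Lemma 5.** *Let $K$ be standard, $T_0\subset\operatorname{int}T$ a convex body and $\varepsilon>0$. There is a continuous, compactly supported field $A$ of positive semidefinite matrices on $\operatorname{int}T$, positive definite on $T_0$, such that $\int_{T_0}(\det A)^{-1/2}\le1$ and*
$$\Lambda_A(x):=\frac1d\int\langle A,D^2x\rangle\le\Omega(K)^{1+2/d}+\varepsilon\quad\text{for all }x\in K.\tag{15}$$

**Proof.** The fields with all the stated properties except (15) form a convex set, because $(\det A)^{-1/2}$ is convex in $A$. The functional $\Lambda_A(x)$ is linear in $A$, and is affine and continuous on the compact convex set $\overline K$. By the minimax theorem [12], $\inf_A\max_x\Lambda_A(x)=\sup_x\inf_A\Lambda_A(x)$. In view of (8), it remains to show that $\inf_A\Lambda_A(x)\le\Omega(x)^{1+2/d}$ for fixed $x\in\overline K$.

Let $T_1\subset\operatorname{int}T$ be a compact neighbourhood of $T_0$. For $\beta>0$ put
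$$H=\nabla^2x+\beta I,\qquad g=(\det H)^{1/(d+2)},\qquad J=\int_{T_0}g.$$
Choose a Borel set $S\subset T_0$ with $|T_0\setminus S|\le\beta^{1+d/2}$, on which $H$ is bounded and $D^2x$ has no singular mass. Put $A=J^{2/d}gH^{-1}$ on $S$ and $A=\beta I$ on $T_1\setminus S$. On $S$ we have $(\det A)^{-1/2}=g/J$. Therefore
$$\int_{T_0}(\det A)^{-1/2}\le1+\beta,\qquad \frac1d\int_{T_1}\langle A,D^2x\rangle\le J^{1+2/d}+\beta\,\Delta x(T_1).$$

The eigenvalues of $A$ lie between two positive constants. Approximate $A$, almost everywhere for $dt+\Delta x$, by continuous fields with the same bounds. Both integrals converge. Multiply a good approximation by $(1+2\beta)^{2/d}$ and by a cutoff with values in $[0,1]$, equal to $1$ on $T_0$ and supported in $T_1$. The resulting field is admissible. The claim follows as $\beta\to0$, since $\lim J\le\Omega(x)$. ∎

We now complete the proof of Theorem 1. Fix $\varepsilon\in(0,\frac12)$. Take $T_0$ from Lemma 2, the number $n$ and the plan from Lemma 4, and $A$ from Lemma 5. By (3) we can fix $\eta>0$ so small that, for large $N$, the grid of mesh $\eta N^{-1/d}$ near any Jordan measurable $W\subset T_0$ guarantees $\int_W|x-y|\le\varepsilon N^{-2/d}$ on $K$.

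Since $A$ is continuous, there are finitely many disjoint parallelepipeds $P_j\subset\operatorname{int}T_0$ such that:

- $P_j$ is a translate of $r_jA_j^{1/2}U$, where $A_j$ is a constant matrix with $(1-\varepsilon)A\preceq A_j\preceq A$ near $P_j$;
- the remainder $W=T_0\setminus\bigcup P_j$ has $|W|<\varepsilon\eta^d$.

Note that $\sum r_j^d=\sum|P_j|(\det A_j)^{-1/2}\le(1-\varepsilon)^{-d/2}$. Divide $P_j$ into $k_j^d$ equal cells, where $k_j=\lceil r_j(N/n)^{1/d}\rceil$.

Define a $*$-plan $\mu$ as follows. It lists the nodes of Lemma 2 and the grid near $W$. Then, cell after cell, it lists independent affine copies of the plan of Lemma 4. For large $N$ its mean length is at most $(1+C\varepsilon)N$, and the variance of its length is $O(N)$. With a larger $C$, therefore,
$$\mathbb P\big(|\tau|\le(1+C\varepsilon)N\big)\to1.$$

Consider an adversary for $\mu$ with values in $K$, and a cell $Q\subset P_j$. If the sequences of all other cells are fixed, we obtain an adversary for the plan of $Q$. Apply (11) after an affine change of variables, use $(r_j/k_j)^2n^{-2/d}\le N^{-2/d}$, and average over the other cells. This gives
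$$\mathbb E\int_Q(x_\tau-y_\tau)\le N^{-2/d}\,\mathbb E\Big[\frac{\gamma_*}d\int_{\operatorname{int}Q}\langle A_j,D^2x_\tau\rangle+\varepsilon\int_{Q^*}\langle A_j,D^2x_\tau\rangle\Big].$$
For large $N$, the sets $Q^*$ overlap at most $C$ times and $A_j\preceq A$ on each of them. Summing and using (15), we get
$$\Phi(\mu,K)\le N^{-2/d}\Big[(\gamma_*+C\varepsilon)\big(\Omega(K)^{1+2/d}+\varepsilon\big)+2\varepsilon\Big].$$
Apply Proposition 1(a) with $\lfloor(1+C\varepsilon)N\rfloor$ steps. Letting $N\to\infty$ and then $\varepsilon\to0$ yields $\limsup N^{2/d}e_*(N,K)\le\gamma_*\Omega(K)^{1+2/d}$. Together with (10), this is (5). ∎

## 3. Comparison of Passive and Sequential Methods

The equality (1) is proved in [1] also when a subgradient is measured at each node. We allow more. Let $e_{\rm loc}(N,K)\le e_s(N,K)$ be the optimal sequential error when each measurement reveals the germ of $x$ at the node, and so all subgradients and all derivatives which exist there. With $\omega_d$ the volume of the unit ball, put
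$$\kappa_1=\frac18,\qquad \kappa_2=\frac7{18\sqrt3},\qquad \kappa_d=\frac d{d+2}\,\omega_d^{-2/d}\quad(d\ge3).$$

**Theorem 2.** *Every standard class satisfies*
$$\liminf_{N\to\infty}N^{2/d}e_{\rm loc}(N,K)\ge\kappa_d\,\Omega(K)^{1+2/d}.\tag{16}$$
*For $d=1,2$ one has $\gamma_s=\gamma_p=\kappa_d$. For $d\ge3$, with an absolute constant $c$,*
$$\kappa_d\le\gamma_s\le\gamma_p\le\Big(1+c\,\frac{\log d}d\Big)\kappa_d.$$

**Proof.** We begin with classical estimates for the paraboloid (see [5], [10], [13]); $\kappa_2$ is the mean of Gruber's constants $\mathrm{del}_2$ and $\mathrm{div}_2$. Let $X\subset U$ consist of $n$ points, including the vertices, and let $\delta(t)=\operatorname{dist}(t,X)$. Let $q+\phi$ be the largest convex function on $U$ not exceeding $q$ on $X$. It interpolates $q$ linearly on a Delaunay triangulation. On a simplex with vertices $v_i$ and barycentric coordinates $\lambda_i$,
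$$2\phi(t)=\sum_{i<j}\lambda_i\lambda_j|v_i-v_j|^2=\sum_i\lambda_i|v_i-t|^2\ge\delta(t)^2.$$
We claim that
$$\int_U\big(\phi+\tfrac12\delta^2\big)\ge\kappa_d\,n^{-2/d}.\tag{17}$$

For $d=1$, an interval of length $l$ contributes $l^3/8$, and (17) follows by convexity. For $d\ge3$, the bound $|\{\delta\le r\}|\le n\omega_dr^d$ gives $\int_U\delta^2\ge\kappa_dn^{-2/d}$, which suffices.

For $d=2$, a triangle with area $F$ and sides $l_1,l_2,l_3$ contributes $F\sum l_i^2/24$ to $\int\phi$. This is at least $F^2/(2\sqrt3)$, by Weitzenböck's inequality $\sum l_i^2\ge4\sqrt3F$. There are at most $2n$ triangles, so $\int_U\phi\ge1/(4\sqrt3\,n)$. By Fejes Tóth's moment theorem [13], $\int_U\delta^2$ is at least $n$ times the integral of $|t|^2$ over a centred regular hexagon of area $1/n$. This bound equals $5/(18\sqrt3\,n)$. Since $\frac1{4\sqrt3}+\frac5{36\sqrt3}=\kappa_2$, (17) follows.

*Lower estimate.* Fix $\varepsilon\in(0,1)$ and take any set of at most $n$ nodes in $U$. Enlarge it to a set $X$ by adding the regular grid in $U$ of mesh $h=1/\lceil(\varepsilon n)^{1/d}\rceil$. For large $n$, the set $X$ has at most $(1+2\varepsilon)n$ points, and $\delta^2\le2\phi\le Ch^2$. For $r>0$ put
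$$\phi_1=(\phi-r)_+,\qquad \phi_2=-\tfrac12(\delta-r)_+^2.$$
Both vanish near $X$. The function $q+\phi_1=\max(q+\phi-r,q)$ is convex. So is $q+\phi_2$, being the supremum of the tangent functions of $q$ at the points within distance $r$ of $X$. Thus $D^2\phi_i\succeq-I$ and $|\phi_i|\le Ch^2$. It follows that $|\nabla\phi_i|\le Ch$ at distance at least $h$ from $\partial U$.

Fix $\chi\in C_c^\infty(\operatorname{int}U)$ with $0\le\chi\le1$ and $\int_U(1-\chi)\le\varepsilon^{1+2/d}$. The functions $q+(1-\varepsilon)\chi\phi_i$ have Hessians $\succeq(\varepsilon-O(h))I$, uniformly in $X$ and $r$. Hence they lie in $K_0$ for large $n$. Both coincide with $q$ near every node. By (17), for small $r$ their integrals differ by at least $(\kappa_d-C\varepsilon)n^{-2/d}$.

Now run an algorithm on the function $z$ of Lemma 3, and let $N_i$ of its nodes fall in $P_i$. Insert in each $P_i$ the pair just constructed, with $n=N_i+\varepsilon N$. We obtain two members of $K$ which have the same germs as $z$ at all nodes. The computation (9) gives (16). Applying (16) and (5) to $K_0$, for which $1\le\Omega(K_0)<\infty$, we get $\kappa_d\le\gamma_s$.

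*Upper estimate.* Let $\Gamma$ be a lattice of determinant $1$ with Voronoi cell $V$. Let $q+\phi_\Gamma$ interpolate $q$ on a periodic Delaunay triangulation of $\Gamma$, so that $\phi_\Gamma$ is periodic. Let $x,y\in K_0$, extended by $q$ to $\mathbb R^d$, agree on $h\Gamma\cap U$. Put
$$\Sigma=h^d\sum_{t\in h\Gamma}(x-q)(t)=h^d\sum_{t\in h\Gamma}(y-q)(t).$$
The function $x$ lies below its interpolant on the dilated triangulation, and each nodal basis function has integral $h^d$. Integrating over the simplices which meet $U$ gives
$$\int(x-q)\le\Sigma+h^2\int_V\phi_\Gamma+o(h^2).$$
Jensen's inequality for $y$ on the cells $t+hV$ which meet $U$ gives
$$\Sigma\le\int(y-q)+h^2\int_Vq+o(h^2).$$
The remainders do not depend on $x,y$, and there are $(1+o(1))h^{-d}$ nodes. Therefore
$$\gamma_p\le\int_V(\phi_\Gamma+q).\tag{18}$$

For $\Gamma=\mathbb Z$ the right side is $\frac1{12}+\frac1{24}=\kappa_1$. For the hexagonal lattice it is $\frac1{4\sqrt3}+\frac5{36\sqrt3}=\kappa_2$.

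In general, let $R$ be the covering radius of $\Gamma$. Then $q\le R^2/2$ on $V$. On a Delaunay simplex with circumcentre $t_0$ and circumradius $R'\le R$, we have $2\phi_\Gamma=R'^2-|t-t_0|^2\le R^2$. So (18) gives $\gamma_p\le R^2$. By [14], some lattice has covering density $\omega_dR^d\le c'd^2$, with $c'$ absolute. Hence $\gamma_p/\kappa_d\le(1+2/d)(c'd^2)^{2/d}$ for $d\ge3$, which proves the last claim. ∎

**Corollary 1.** *For every standard class on a planar convex body,*
$$\lim Ne_p(N,K)=\lim Ne_s(N,K)=\lim Ne_{\rm loc}(N,K)=\frac7{18\sqrt3}\,\Omega(K)^2.$$

This is the two-dimensional counterpart of (1). When $\Omega(K)>0$, function values at nodes fixed in advance are asymptotically as good as any sequential local measurements. For classes defined by a restriction on the gradient, $\Omega(K)$ can be found explicitly.

**Corollary 2.** *Let $T,G\subset\mathbb R^d$ be convex bodies and $t_0\in\operatorname{int}T$. Let $K$ consist of the continuous convex functions on $T$ with $x(t_0)=0$ and $\nabla x\in G$ almost everywhere. Then*
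$$\lim N^{2/d}e_*(N,K)=\gamma_*\,|T|^{1+1/d}\,|G|^{1/d}.$$
*In particular, for such normalized $1$-Lipschitz convex functions on the unit square, both limits equal $7\sqrt\pi/(18\sqrt3)=0.3979\ldots$*

**Proof.** The affine members of $K$ give (S1). Directional derivatives of a convex function increase along lines. A convex modification inside a compact subset of $\operatorname{int}T$ therefore keeps them bounded by the support function of $G$, which gives (S2).

For $x\in K$, the integral $\int_T\det\nabla^2x$ is at most the volume of the subgradient image of $\operatorname{int}T$, hence at most $|G|$. By Hölder's inequality,
$$\Omega(x)\le|T|^{(d+1)/(d+2)}\,|G|^{1/(d+2)}.$$
By Brenier's theorem, the gradient of some convex function carries the uniform distribution on $T$ to that on $G$. This function satisfies $\det\nabla^2x=|G|/|T|$ almost everywhere (see McCann [15]). After subtracting a constant it belongs to $K$ and gives equality. Now apply (5). ∎

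**Remark.** The results are asymptotic. For the one-dimensional class $W_1$ they recover the leading term of (1), and for $d\ge2$ we do not claim $e_s=e_p$ for finite $N$. The nodes are obtained by an existence argument. For $d\ge3$, Theorem 1 shows that $e_p/e_s$ has the same limit for all standard classes with $\Omega(K)>0$. We have not decided whether this limit is $1$.
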